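# On the Smallest Scenario-Tree Optimal-Value Error for Stochastic Programs with Bounded State Movement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tailoring a scenario tree to the problem, and letting it branch irregularly, have been proposed as remedies for the exponential growth of scenario trees with the number of stages. We determine what these remedies can achieve for concave multistage problems whose state may always stay put, travels a total distance at most $K$ inside a symmetric convex body, and has recourse functions that are bounded by $L$ and $L$-Lipschitz. The number of stages and the stochastic process are arbitrary. For every such class, the smallest worst-case optimal-value error with $2^k$ scenarios equals $KL\beta_k$ up to absolute constants, provided $K\beta_k\le1$. Here $\beta_k$ is the largest mean step of a $k$-step dyadic martingale in the polar of the state set. In the Euclidean case the error with $N$ scenarios has exact order $KL/\sqrt{\log N}$, in every dimension. Trees with regular branching achieve only $KL/\sqrt{\log\log N}$, and trees built from the distribution alone need exponentially many scenarios in the number of stages. The upper bound extends to nonconvex problems with finitely many states and a bounded number of switches, including optimal stopping. It is an existence result: the construction uses the recourse functions.

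**Keywords.** Multistage stochastic programming, problem-driven scenario trees, error analysis, variation of martingales.

## 1 Introduction

Long-term planning problems, such as operating a reservoir or liquidating a position, can have thousands of stages. The usual way to solve them is to replace the stochastic process by a scenario tree and to optimize over that tree. This creates a conflict. At a node with one child, the optimizer knows the next outcome and can exploit it. If every node has two children or more, a horizon of $T$ stages requires at least $2^T$ scenarios.

General error estimates accept the second alternative. We refer to Shapiro [21] for Monte Carlo trees and to Heitsch and Römisch [10] for trees based on probability metrics. Pflug and Pichler [16] have recently optimized the branching numbers in a bound on the nested distance; the exponent of $1/\epsilon$ in their scenario counts grows linearly with $T$. Problem-driven methods use the revenue and the constraints as well as the distribution. Examples are given by Dempster [8], Henrion and Römisch [11] and Bruneel et al. [6], the last of whom coarsen the information instead of selecting scenarios. Outside the scenario-tree approach, Cetin et al. [7] and Zhang and Jaillet [23] avoid exponential dependence on $T$, at accuracy $\epsilon T$, by recursive gradient methods. These methods compute decisions, but do not produce a small tree with the right optimal value.

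Our starting point is the work of Keutchayan, Munger and Gendreau [12]. They attribute the growth of scenario trees to two habits: ignoring the problem, and using regular branching. They propose to group problems into classes according to their recourse functions, and to design trees for each class by means of a bound that sums absolute discretization errors over the nodes. This leaves three questions. Can a tailored tree have a size that does not depend on the horizon? Which feature of a class determines that size? Must both habits be abandoned?

We answer these questions for the classes of Section 2.1. These consist of concave problems in which waiting is allowed, the recourse functions are bounded and Lipschitz with constant $L$, and the state moves by at most $K$ in total. The answer involves a single geometric sequence $\beta_k$, a dyadic version of the maximal variation of martingales studied by Mertens and Zamir [13] and Neyman [14]. For trees whose scenarios lie in the support of the process, the worst-case errors over all horizons are as follows.

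| Trees with at most $N$ scenarios | Worst-case error | Euclidean case |
|---|---|---|
| Problem-driven, any structure | $\asymp KL\beta_{\log N}$ | $KL/\sqrt{\log N}$ |
| Problem-driven, regular branching | $\asymp KL\beta_{\log\log N}$ | $KL/\sqrt{\log\log N}$ |
| Distribution-driven, any structure | $\ge\frac L2\min\{1,K\beta_1\}$ | does not tend to 0 |

The symbol $\asymp$ denotes equality up to absolute constants. The first two rows hold once the index $k$ satisfies $k\ge2$ and $K\beta_k\le1$. To our knowledge, no two-sided characterization of this kind was available.

The main tool is a decomposition of an arbitrary scenario tree into small subtrees that nearly preserve all conditional expectations of a random vector. Discretization errors at non-branching nodes are left in place, and a branch is inserted only when their sum along a path becomes large. We combine this with several known ideas: prices for non-anticipativity and martingale penalties [5, 19, 20], pairwise averaging as in gossip algorithms [4], separated dyadic martingales as in Banach space theory [17], and the entropy argument for repeated games of Neyman and Okada [15].

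Section 2 sets out the problems, the trees and the sequence $\beta_k$. Section 3 proves the decomposition. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Problem formulation

The stages are $t=0,\dots,T$. The process $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_T)$ has finite-dimensional components and is given by arbitrary Borel transition kernels. We write $\xi_{..t}=(\xi_1,\dots,\xi_t)$.

At stage $t$ the decision maker selects a state $y_t$ in a compact set $S\subset\mathbb R^s$, starting from a given $y_{-1}$. Variables that do not link consecutive stages are assumed to have been maximized out. The total revenue is
$$q(y;\xi)=r_0(y_0)+\sum_{t=1}^T r_t(y_{t-1},y_t;\xi_{..t}).$$
The functions $r_t$ take values in $\mathbb R\cup\{-\infty\}$ and are upper semicontinuous in the states, and $r_0\not\equiv-\infty$. The value $-\infty$ encodes constraints, so $y$ is *feasible* if $q(y;\xi)>-\infty$. The recourse functions are defined by $\widetilde Q_T=0$ and, for $t\ge1$,
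$$\widehat Q_t(y;\xi_{..t})=\max_{y'\in S}\{r_t(y,y';\xi_{..t})+\widetilde Q_t(y';\xi_{..t})\},\qquad
\widetilde Q_{t-1}(y;\xi_{..t-1})=\mathbb E[\widehat Q_t(y;\boldsymbol\xi_{..t})\mid\xi_{..t-1}].$$
We assume that they are Borel in $\xi$. The optimal value is $v^*=\max_S(r_0+\widetilde Q_0)$.

Fix two norms $\|\cdot\|$ and $|\cdot|$ on $\mathbb R^s$, and constants $K,L>0$. The following conditions are understood to hold for every history.

**Condition 1 (waiting).** For all $t\ge1$ and $y\in S$, $r_t(y,y;\xi_{..t})\ge0$.

**Condition 2 (bounded recourse).** For all $t\geq1$, $\widehat Q_t\le L$.

**Condition 3 (bounded movement).** Every feasible sequence satisfies $\sum_{t=0}^T\|y_t-y_{t-1}\|\le K$.

**Condition 4 (concavity).** The set $S$ is the unit ball of $|\cdot|$, each $r_t$ is jointly concave in the states, and each $\widehat Q_t(\cdot;\xi_{..t})$ is $L$-Lipschitz on $S$ for $|\cdot|$.

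We denote by $\mathcal C=\mathcal C(S,\|\cdot\|,K,L)$ the class of all problems satisfying Conditions 1–4, with any horizon and any process. The state may make its whole movement in one stage, at a random time.

For example, consider a reservoir with free spilling, nonnegative inflows, turbine limits and bounded nonnegative prices. If the total inflow is at most a fixed multiple of the capacity, the conditions hold with constants that do not depend on how finely the planning period is divided.

### 2.2 Scenario-tree formulation

As in [12], a scenario tree is a finite rooted tree with all leaves at stage $T$. Each non-root node $n$ carries a positive weight and a point $\zeta^n$ in the conditional support of the process given the points of its ancestors. Siblings may carry the same point. We require sibling weights to sum to one, since otherwise a rescaling could remove the error. The weights then define a probability on the set $\Omega$ of leaves, or *scenarios*. A tree is *symmetric* if all nodes of a given stage have the same number of children.

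A policy on the tree assigns a state to each node. Let $\widehat v$ be the largest expected revenue of such a policy, and let $\Delta Q=\widehat v-v^*$ be the optimal-value error. We study
$$e(N)=\sup_{\text{problems in }\mathcal C}\ \ \inf_{\text{trees with at most }N\text{ scenarios}}|\Delta Q|,$$
and its analogue $e^{\rm sym}(N)$ for symmetric trees.

### 2.3 Maximal variation

Let $\|\cdot\|_*$ and $|\cdot|_*$ be the dual norms, and let $\mathcal G=\{g:|g|_*\le1\}$. Under Condition 4, $\mathcal G$ is the polar of $S$, and $L\mathcal G$ is the set of admissible slopes of the recourse functions.

A *dyadic martingale* has the form $f_j=f_{j-1}+\varepsilon_jd_j$. Here $f_0$ is deterministic, the $\varepsilon_j$ are independent fair signs, and $d_j\in\mathbb R^s$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$.

**Definition 2.1.** *For $k\ge1$, let*
$$\beta_k=\frac1k\max\Big\{\mathbb E\sum_{j=1}^k\|d_j\|_*\ :\ f_0,\dots,f_k\text{ is a dyadic martingale in }\mathcal G\Big\}.$$

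The maximum exists by compactness. Appending zero steps shows that $k\beta_k$ is nondecreasing, and conditioning shows that it is subadditive. Also, $\beta_1=\max_{\mathcal G}\|g\|_*$. Hence, for positive integers $a$,
$$\beta_k/a\le\beta_{ak}\le\beta_k,\qquad \|g\|_*\le\beta_1|g|_*,\qquad |y|\le\beta_1\|y\|. \tag{1}$$

We will use the classical energy inequality [9]. If $a_t\ge0$ is adapted and $\mathbb E_t\sum_{i\ge t}a_i\le c$ for all $t$, where $\mathbb E_t$ is conditional expectation, then
$$\mathbb E\Big(\sum_ta_t\Big)^2\le2\,\mathbb E\sum_ta_t\,\mathbb E_t\sum_{i\ge t}a_i\le2c^2. \tag{2}$$

## 3 Decomposition of a scenario tree into small subtrees

This section leads to Theorem 3.4, which does not involve any optimization problem. Fix a finite tree with leaf set $\Omega$ and a function $Z:\Omega\to\mathbb R^s$. Let $\Omega_n$ be the set of leaves below node $n$. For a probability $\mu$ on $\Omega$, put
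$$M^n_\mu=\mathbb E_\mu[Z\mid\Omega_n],\qquad \sigma(\mu)=(\mathbb E_\mu|Z|_*^2)^{1/2}.$$
An *antichain* is a set of nodes none of which is an ancestor of another.

**Definition 3.1 (Foresight).** *For probabilities $\nu\ll\mu$, let*
$$\gamma^n(\nu,\mu)=\nu(\Omega_n)\,\|M^n_\nu-M^n_\mu\|_*,\qquad
\Gamma(\nu,\mu)=\max_{\text{antichains }\mathcal A}\ \sum_{n\in\mathcal A}\gamma^n(\nu,\mu),$$
*with $\gamma^n=0$ if $\nu(\Omega_n)=0$.*

Thus $\Gamma$ is the largest expected discrepancy between the two forecasts of $Z$ at a stopping time. Since $\gamma^n=\|\sum_{\omega\in\Omega_n}\nu(\omega)(Z(\omega)-M^n_\mu)\|_*$, the function $\Gamma$ is convex in $\nu$. It is jointly continuous when the support of $\mu$ is fixed.

We first extend Definition 2.1 to unbounded martingales by a standard stopping argument.

**Lemma 3.2.** *Every dyadic martingale $f_0,\dots,f_D$ in $\mathbb R^s$ satisfies*
$$\mathbb E\sum_{j=1}^D\|d_j\|_*\le9D\beta_D\,(\mathbb E|f_D|_*^2)^{1/2}.$$

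*Proof.* By scaling, assume $\mathbb E|f_D|_*^2=1$, so that $|f_0|_*\le1$. Set $\tau_{-1}=0$. For $i\ge0$, let $\tau_i$ be the first $j<D$ with $\max_\pm|f_j\pm d_{j+1}|_*>2^i$, or $D$ if there is none. These stopping times increase to $D$, and $f_j\in2^i\mathcal G$ for $j\le\tau_i$.

Given the past at time $\tau_{i-1}<D$, the expected variation between $\tau_{i-1}$ and $\tau_i$ is therefore at most $2^iD\beta_D$. For $i\ge1$, Doob's maximal inequality gives
$$\mathbb P(\tau_{i-1}<D)\le2\,\mathbb P\big(\max_j|f_j|_*>2^{i-1}\big)\le8\cdot4^{-i}.$$
Summing over $i$ gives the factor $1+8\sum_{i\ge1}2^{-i}=9$. □

The next lemma contains the construction. It shows that $2^D$ pieces, most of whose weight is on single scenarios, control the foresight at all nodes at once. The remaining pieces may be modified afterwards.

**Lemma 3.3.** *Let $\mu$ have rational masses, and let $\delta>0$ and $D\ge1$. There is a random family $(w_v,\nu_v)_{v\in V}$, with finitely many outcomes and $|V|\le2^D$, of positive weights summing to one and rational probabilities $\nu_v\ll\mu$, such that:*

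*(a) $\mathbb E\sum_vw_v\nu_v=\mu$;*

*(b) the expected total weight of the $\nu_v$ that are not point masses is at most $18\beta_D\sigma(\mu)/\delta$;*

*(c) for every outcome and all probabilities $\nu'_v\ll\nu_v$,*
$$\Gamma\Big(\sum_vw_v\nu'_v,\mu\Big)\le\delta+\sum_vw_v\Gamma(\nu'_v,\nu_v).$$

*Proof.* We build auxiliary binary trees, called *brackets*. Their elements are called vertices, and each vertex is labelled by a node of the given tree. A terminal vertex $u$ is labelled by a leaf $\omega$ and carries the point mass $\nu_u$ at $\omega$. Any other vertex has two children and carries the average of their measures. Put $x_u=\mathbb E_{\nu_u}Z$.

*Construction.* Choose $J$ such that all $J\mu(\omega)$ are integers. Start with a population of $J$ one-vertex brackets, of which $J\mu(\omega)$ are labelled $\omega$. Treat the non-leaf nodes $n$ with $\mu(\Omega_n)>0$ in order of decreasing stage.

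At node $n$, consider the brackets whose root is labelled by $n$ or a descendant of $n$. Suppose two of them have roots $u,u'$ with $\|x_u-x_{u'}\|_*>\delta$. Join them under a new root labelled $n$, and replace each of the two by a copy of the joined bracket. Repeat while this is possible.

A join lowers the sum of the squared Euclidean norms of the root values by $\frac12\|x_u-x_{u'}\|_2^2$. This amount is bounded away from zero, so the process terminates. A join also preserves the sum of the root measures. The brackets not considered at $n$ give no mass to $\Omega_n$, so the root measures of those considered average to $\mu(\cdot\mid\Omega_n)$. When the treatment of $n$ ends, each of their roots therefore satisfies
$$\|x_u-M^n_\mu\|_*\le\delta. \tag{3}$$
This holds trivially when $n$ is a leaf.

After all nodes have been treated, draw one bracket uniformly from the population. Give each vertex $u$ the weight $w_u=2^{-\operatorname{depth}(u)}$. Let $V$ consist of the vertices of depth $D$ and the terminal vertices of smaller depth. Then $|V|\le2^D$ and $\sum_vw_v\nu_v$ is the root measure, which proves (a).

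*Proof of (b).* Fix a bracket with root measure $\nu$. Descend from the root for $D$ steps using fair signs, staying put at terminal vertices. The values $x_u$ encountered form a dyadic martingale, and $\mathbb E|f_D|_*^2\le\sigma(\nu)^2$ by Jensen's inequality.

Let $p$ be the probability of ending at a nonterminal vertex. On that event all $D$ steps have norm greater than $\delta/2$. Lemma 3.2 gives $pD\delta/2\le9D\beta_D\sigma(\nu)$. Average over the brackets and use $\mathbb E\sigma(\nu)\le\sigma(\mu)$, which follows from (a).

*Proof of (c).* Write $\nu'=\sum_vw_v\nu_v'$ and fix a node $n$ with $\nu'(\Omega_n)>0$. Summing over the $v$ with $\nu'_v(\Omega_n)>0$, we have
$$\nu'(\Omega_n)(M^n_{\nu'}-M^n_\mu)=\sum_vw_v\nu'_v(\Omega_n)(M^n_{\nu'_v}-M^n_{\nu_v})+\sum_vw_v\nu'_v(\Omega_n)(M^n_{\nu_v}-M^n_\mu). \tag{4}$$
We claim that the second sum has norm at most $\delta\nu'(\Omega_n)$.

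Call a vertex *inner* if its label is $n$ or a descendant of $n$. All vertices below an inner vertex are inner. Call an inner vertex *critical* if it has no inner parent. The parent of a critical vertex, if there is one, is labelled by a strict ancestor of $n$ and was created after $n$ was treated. A critical vertex was therefore a root when the treatment of $n$ ended, and it satisfies (3). There are two kinds of terms.

- Suppose $v$ is not inner. Then $\nu_v(\cdot\mid\Omega_n)$ is a mixture of the measures of the critical vertices below $v$. Hence $\|M^n_{\nu_v}-M^n_\mu\|_*\le\delta$.
- Suppose $v$ is inner. Then $\nu'_v(\Omega_n)=1$ and $M^n_{\nu_v}=x_v$, and $v$ lies at or below a unique critical vertex $u$. The elements of $V$ at or below $u$ have total weight $w_u$. Together they contribute $w_u(x_u-M^n_\mu)$, whose norm is at most $\delta w_u$.

This proves the claim. By (4),
$$\gamma^n(\nu',\mu)\le\delta\nu'(\Omega_n)+\sum_vw_v\gamma^n(\nu'_v,\nu_v).$$
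Summing over an antichain gives (c). □

**Theorem 3.4.** *Let $\mu$ be any probability on $\Omega$, and let $D\in\{1,2,4,8,\dots\}$. There is a random probability $\nu\ll\mu$, with finitely many outcomes, each supported on at most $2^D$ leaves, such that*
$$\mathbb E\nu=\mu,\qquad \mathbb E\,\Gamma(\nu,\mu)\le1152\,\beta_D\,\sigma(\mu).$$

*Proof.* We first treat all rational $\mu$ by induction on $D$.

*Basis.* Let $\nu$ be the point mass at a leaf drawn from $\mu$. Then $\Gamma(\nu,\mu)=\max_n\|Z-M^n_\mu\|_*$, the maximum being taken along the path to that leaf. By (1) and Doob's $L^2$ inequality, $\mathbb E\Gamma\le3\beta_1\sigma(\mu)$. This also settles the case $\sigma(\mu)=0$ for every $D$.

*Inductive step.* Suppose the result holds for $D$, and apply Lemma 3.3 with $\delta=288\beta_D\sigma(\mu)$. Let $V'$ index the $\nu_v$ that are not point masses. Their expected total weight is at most $1/16$. By the Cauchy–Schwarz inequality and part (a),
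$$\mathbb E\sum_{v\in V'}w_v\sigma(\nu_v)\le\sigma(\mu)/4.$$
For $v\in V'$, draw $\nu_v'$ by applying the induction hypothesis to $\nu_v$. For the other $v$, put $\nu'_v=\nu_v$. Then $\nu=\sum_vw_v\nu'_v$ has mean $\mu$ and at most $2^{2D}$ atoms. By part (c) and (1),
$$\mathbb E\,\Gamma(\nu,\mu)\le(288+1152/4)\,\beta_D\,\sigma(\mu)\le1152\,\beta_{2D}\,\sigma(\mu).$$

For general $\mu$, take rational $\mu_i\to\mu$ with the same support. In the decomposition of $\mu_i$, replace the outcomes having a given support by their conditional mean. By convexity this does not increase $\mathbb E\Gamma$, and it leaves at most $2^{|\Omega|}$ outcomes. Along a subsequence the outcomes and their probabilities converge, and continuity gives the result. □

## 4 Upper bound on the optimal-value error

We now apply the decomposition to the accumulated changes in the marginal value of the state. The result is Theorem 4.4. The next definition isolates the form of martingale duality that is needed.

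**Definition 4.1 (Priced tree).** *A priced tree consists of a scenario tree with leaf probability $P$, a feasible policy $y^*$ on it with $\mathbb E_Pq(y^*)=v^*$, a $P$-martingale $M_0,\dots,M_T=Z$ in $\mathbb R^s$, and a loss $\ell(y;\omega)\ge0$. We require that, at every leaf and for every sequence $y$ feasible for that leaf,*
$$q(y)+\ell(y)-q(y^*)\le\sum_{t=0}^{T-1}\langle M_{t+1}-M_t,\ y_t-y^*_t\rangle. \tag{5}$$

**Lemma 4.2.** *Suppose a problem satisfies Condition 3 and has a priced tree. For every $k\ge2$ there is a scenario tree, with leaf probability $\nu\ll P$ and at most $2^k$ scenarios, such that $\Delta Q\ge0$ and each of its optimal policies $\widehat y$ satisfies*
$$\Delta Q+\mathbb E_\nu\ell(\widehat y)\le4608\,K\sigma(P)\,\beta_k.$$

*Proof.* Let $D$ be the largest power of two not exceeding $k-1$. Then $k\le2D$ and $D\beta_D\le k\beta_k$, so $\beta_D\le2\beta_k$. Theorem 3.4 writes $P$ as a mixture of probabilities $\nu_i$. Consider the linear program
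$$\min\Big\{\sum_i\lambda_i\Gamma(\nu_i,P)\ :\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_i\mathbb E_{\nu_i}q(y^*)=v^*\Big\}.$$
The mixture weights are feasible, and a basic optimal solution has at most two nonzero entries. The corresponding $\nu=\sum_i\lambda_i\nu_i$ has at most $2^{D+1}\le2^k$ atoms, and
$$\mathbb E_\nu q(y^*)=v^*,\qquad\Gamma(\nu,P)\le2304\,\beta_k\,\sigma(P).$$
Keep the nodes of positive $\nu$-probability, weighted by their conditional probabilities. The policy $y^*$ remains feasible, so $\Delta Q\ge0$.

Put $u_t=(\widehat y_t-\widehat y_{t-1})-(y^*_t-y^*_{t-1})$, and write $u^n$ for its value at node $n$. Summation by parts turns the right-hand side of (5) into $\sum_t\langle Z-M_t,u_t\rangle$. Taking expectations under $\nu$ gives
$$\Delta Q+\mathbb E_\nu\ell(\widehat y)\le\sum_n\|u^n\|\,\gamma^n(\nu,P). \tag{6}$$
By Condition 3, the sum of $\|u^n\|$ along any path is at most $2K$. Let $\alpha^n$ be this sum over the strict ancestors of $n$. For each $\theta\in[0,2K)$, the nodes with $\alpha^n\le\theta<\alpha^n+\|u^n\|$ form an antichain. Integrating over $\theta$ bounds the right-hand side of (6) by $2K\Gamma(\nu,P)$. □

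To construct priced trees we use two published results.

- *Richter's theorem* [18, 1]. The mean of an integrable $\mathbb R^m$-valued function is a convex combination of finitely many of its values. These may be taken at points of any given set of full measure.
- *Strassen's theorem* [22]. Let $h(\cdot;\xi)$ be concave and uniformly Lipschitz on $\mathbb R^s$, and integrable in $\xi$. Every supergradient of $\mathbb Eh(\cdot;\boldsymbol\xi)$ at $y$ is the mean of a measurable $p$ with $p(\xi)\in\partial h(y;\xi)$ almost surely.

Applying the first theorem node by node, as we do below, is the idea behind the martingale Tchakaloff theorem of Beiglböck and Nutz [2]. On its own it yields trees whose size may be exponential in $T$.

**Lemma 4.3.** *Every problem in $\mathcal C$ has a priced tree with $\sigma(P)\le4L$ and loss*
$$\ell(y)=r_0(y_0^*)-r_0(y_0)-\langle\pi_0,y_0-y_0^*\rangle, \tag{7}$$
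*where $y_0^*$ is an optimal root decision and $|\pi_0|_*\le L$.*

*Proof.* The recourse functions are concave, by backward induction. Extend each $\widehat Q_t$ to $\mathbb R^s$ by the formula $y\mapsto\max_{y'\in S}\{\widehat Q_t(y')-L|y-y'|\}$, and extend $\widetilde Q_{t-1}$ by taking conditional expectations. The extensions are concave and $L$-Lipschitz, so all their supergradients lie in $L\mathcal G$.

We build the tree forward. Each node of stage $t$ receives an optimal decision $y_t^*$ and a vector $\pi_t\in\partial\widetilde Q_t(y_t^*)$. If $t\ge1$, it also receives $p_t\in\partial\widehat Q_t(y^*_{t-1})$.

At the root, let $y_0^*$ maximize $r_0+\widetilde Q_0$ on $S$. The function $\widetilde Q_0$ is finite everywhere, so the sum rule for superdifferentials [3] gives $\pi_0\in\partial\widetilde Q_0(y_0^*)$ for which (7) is nonnegative on $S$.

Given $(y^*_{t-1},\pi_{t-1})$ at a node, Strassen's theorem writes $\pi_{t-1}$ as the conditional mean of supergradients $p_t$. Richter's theorem then gives finitely many weighted children that reproduce the conditional means of $p_t$ and of $\widehat Q_t(y^*_{t-1})$.

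At each child, choose $y^*_t$ optimal from the state $y^*_{t-1}$. The pair $(y^*_{t-1},y^*_t)$ maximizes $r_t(y,y')+\widetilde Q_t(y')-\langle p_t,y\rangle$ on $S\times S$. The sum rule gives $\pi_t\in\partial\widetilde Q_t(y_t^*)$ such that, for all $y,y'\in S$,
$$r_t(y,y')\le r_t(y^*_{t-1},y^*_t)+\langle p_t,y-y^*_{t-1}\rangle-\langle\pi_t,y'-y^*_t\rangle. \tag{8}$$
In particular, $\pi_T=0$.

Let $\mathbb E_t$ now denote conditional expectation on this finite tree. By construction and backward induction,
$$\mathbb E_tp_{t+1}=\pi_t,\qquad \mathbb E_t\sum_{i\ge t}r_i(y^*_{i-1},y^*_i)=\widehat Q_t(y^*_{t-1})\quad(t\geq1),\qquad \mathbb E_Pq(y^*)=v^*.$$
Put $M_t=\sum_{i<t}(p_{i+1}-\pi_i)$. Adding (7) and the inequalities (8) gives (5).

It remains to bound $Z=\sum_{t=1}^T(p_t-\pi_t)-\pi_0$ independently of $T$. Take $y=y'$ in (8), use Condition 1, and minimize over $y\in S$. This yields
$$|p_t-\pi_t|_*\le r_t(y^*_{t-1},y^*_t)-\langle p_t,y^*_{t-1}\rangle+\langle\pi_t,y^*_t\rangle .$$
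The scalar products telescope in conditional expectation, so
$$\mathbb E_t\sum_{i\ge t}|p_i-\pi_i|_*\le\widehat Q_t(y^*_{t-1})-\langle p_t,y^*_{t-1}\rangle\le2L.$$
By (2), $\sigma(P)\le\sqrt8L+L\le4L$. □

**Theorem 4.4.** *For every problem in $\mathcal C$ and every $k\ge2$, there is a scenario tree with at most $2^k$ scenarios such that*
$$0\le\Delta Q\le18432\,KL\,\beta_k.$$
*The same bound is attained by a symmetric tree with at most $2^{2^k}$ scenarios.*

*Proof.* The first statement follows from Lemmas 4.2 and 4.3.

For the second, let $b_t$ be the largest number of children of a stage-$t$ node in that tree. Then $\sum_t(b_t-1)\le2^k-1$. Since $b\le2^{b-1}$ for positive integers, $\prod_tb_t\le2^{2^k}$. Working backward, give every stage-$t$ node exactly $b_t$ children by duplicating a child together with its subtree and splitting its weight. The dynamic programming recursion on the tree shows that $\widehat v$ is unchanged. □

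### Decisions and nonconvex problems

If both norms are Euclidean, orthogonality of martingale increments gives $\beta_k\le k^{-1/2}$. The loss in Lemma 4.2 then provides dimension-free control of the root decision. Below, $C$ denotes an absolute constant.

**Corollary 4.5.** *Let both norms be Euclidean and let $0<\epsilon\le1$. Given a problem in $\mathcal C$, subtract $\epsilon L|y_0|^2$ from $r_0$. The modified problem has a tree with at most $\exp(C(1+K^2)\epsilon^{-6})$ scenarios whose optimal root decision is $4\epsilon L$-optimal for the original problem.*

*Proof.* The modified problem belongs to $\mathcal C$. Lemmas 4.2 and 4.3 give a tree of the stated size with $\ell(\widehat y)\le\epsilon^3L$. Strong concavity gives $\ell(\widehat y)\ge\epsilon L|\widehat y_0-y_0^*|^2$, so $|\widehat y_0-y_0^*|\le\epsilon$. The suboptimality of $\widehat y_0$ in the modified problem is
$$\ell(\widehat y)+\langle\pi_0,\widehat y_0-y^*_0\rangle+\widetilde Q_0(y_0^*)-\widetilde Q_0(\widehat y_0)\le3\epsilon L.$$
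Removing the quadratic term costs at most $\epsilon L$. □

For a finite state set no concavity is needed, and the decisions at all nodes are controlled. Following [12], let $W^n$ be the probability of node $n$. Let $|\mathrm E^n_{\rm opt}|$ be the revenue lost, as measured by the true recourse functions, by taking the tree's decision at $n$ instead of an optimal one.

**Corollary 4.6.** *Suppose $S$ has $s$ elements, Conditions 1 and 2 hold, and every feasible sequence changes state at most $J$ times. For every $k\ge2$ there is a tree with at most $2^k$ scenarios such that $\Delta Q\ge0$ and, for each of its optimal policies,*
$$\Delta Q+\sum_nW^n|\mathrm E^n_{\rm opt}|\le CJL\sqrt{s/k}.$$
*In particular, for $0<\epsilon\le1$, every optimal stopping problem with payoffs in $[0,1]$ has a tree with error at most $\epsilon$ and at most $\exp(C/\epsilon^2)$ scenarios.*

*Proof.* Identify $S$ with the standard basis $e_1,\dots,e_s$ and use Euclidean norms, so that $K=\sqrt2J$. By Richter's theorem, build a tree that reproduces at each node the conditional means of all $\widehat Q_{t+1}(e_i)$. Let $M_0=0$, and let $M_{t+1}-M_t$ have coordinates $\widehat Q_{t+1}(e_i)-\widetilde Q_t(e_i)$. Put
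$$\ell(y)=v^*-r_0(y_0)-\widetilde Q_0(y_0)+\sum_{t=1}^T\big[\widehat Q_t(y_{t-1})-r_t(y_{t-1},y_t)-\widetilde Q_t(y_t)\big].$$
Then $q(y)+\ell(y)=v^*+\sum_t\langle M_{t+1}-M_t,y_t\rangle$. A policy $y^*$ attaining the maxima in the true recursion has $\ell(y^*)=0$, so we have a priced tree. Moreover, $\mathbb E_\nu\ell(\widehat y)=\sum_nW^n|\mathrm E^n_{\rm opt}|$.

Fix $i$, and let $X_t=L-\widehat Q_t(e_i)$ for $t\geq1$ and $X_0=L-\widetilde Q_0(e_i)$. By Conditions 1 and 2, $X$ is a submartingale in $[0,L]$. Hence $\operatorname{Var}_t(X_{t+1})\le\mathbb E_tX_{t+1}^2-X_t^2$. Summing gives $\mathbb E Z_i^2\le L^2$, so $\sigma(P)\le L\sqrt s$, and Lemma 4.2 applies. Optimal stopping is the case $s=2$, $J=1$. □

## 5 Lower bound on the optimal-value error

Theorem 5.2 shows that both parts of Theorem 4.4 are sharp for every class. We will construct a problem in which the decision maker bets on the steps of an extremal martingale. We must first remove the large steps, because a small tree could concentrate its branches on them.

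**Lemma 5.1.** *For every $D\geq1$ there is a dyadic martingale in $\mathcal G$ with $3D$ steps such that $\|d_j\|_*\le\beta_D$ for all $j$ and $\mathbb E\sum_j\|d_j\|_*\ge D\beta_D/2$.*

*Proof.* Write $\beta=\beta_D$. Take a maximizer in Definition 2.1, and let $A=\sum_j\|d_j\|_*$, so that $\mathbb EA=D\beta$. At any time the conditional expected remaining variation is at most $D\beta$. Thus (2) gives $\mathbb EA^2\le2(D\beta)^2$. Since $\min\{A,c\}\ge A-A^2/(4c)$,
$$\mathbb E\min\{A,D\beta\}\ge D\beta/2.$$

Replace each step $\pm d$ with $\|d\|_*>\beta$ by a simple random walk with steps $\pm d/\lceil\|d\|_*/\beta\rceil$, run until its displacement is $\pm d$. The walk stays in $\mathcal G$, and its two endpoints are equally likely. Its steps have norm in $(\beta/2,\beta]$. Append zero steps when the refined martingale ends, and keep the first $3D$ steps.

If the refined martingale has ended by then, its variation is at least $A$. Otherwise at least $2D$ of the steps belong to inserted walks, and the variation is at least $D\beta$. □

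Let $h$ denote entropy in bits. By concavity of the binary entropy function, every random sign $\varepsilon$ satisfies
$$|\mathbb E\varepsilon|\ge1-h(\varepsilon). \tag{9}$$

**Theorem 5.2.** *For every class $\mathcal C(S,\|\cdot\|,K,L)$ and every $k\ge2$ with $K\beta_k\le1$, both $e(2^k)$ and $e^{\rm sym}(2^{2^k})$ lie in the interval*
$$\Big[\tfrac1{576}\,KL\beta_k,\ \ 18432\,KL\beta_k\Big].$$

*Proof.* The upper bounds are Theorem 4.4. One problem will give both lower bounds.

*The process.* Put
$$D=8k,\qquad J=3D,\qquad\beta=\beta_D,\qquad\lambda=L/3,\qquad\eta=K/(2J).$$
By (1), $\beta_k/8\le\beta\le\beta_k$. Let $f$ be the martingale of Lemma 5.1, with signs $\varepsilon_1,\dots,\varepsilon_J$.

Number the sign words $w$ of length less than $J$ by $t(w)=1,\dots,T$, shorter words first, where $T=2^J-1$. The sign $\varepsilon_j$ is revealed at stage $\tau_j=t(\varepsilon_1,\dots,\varepsilon_{j-1})$. That is, $\xi_{\tau_j}=\varepsilon_j$, and $\xi_t=0$ at the other stages. Let $m_t=f_j$ when exactly $j$ signs have been revealed by stage $t$. This is a martingale in $\mathcal G$.

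*The problem.* Let $y_{-1}=0$. The state may move only at the stages $\tau_j-1$, which the decision maker can recognize, and then by at most $2\eta$ in the norm $\|\cdot\|$. The revenue of a feasible transition is $-\lambda\langle m_t,y_t-y_{t-1}\rangle$. At stage $T$ we add
$$\lambda(1+\langle m_T,y_T\rangle)+\phi,\qquad\text{where }\ \phi=\lambda\eta\sum_{j=1}^J(\beta-\|d_j\|_*)\in[0,\lambda/2].$$
The term $\phi$ prevents a tree from gaining by selecting paths of small variation.

Backward induction gives $\widehat Q_t(y)=\lambda(1+\langle m_t,y\rangle)+\mathbb E_t\phi$. Hence Conditions 1–4 hold. Summation by parts gives
$$q(y)=\lambda+\lambda\sum_{j=1}^J\varepsilon_j\langle d_j,y_{\tau_j-1}\rangle+\phi,$$
and Lemma 5.1 gives
$$v^*=\lambda+\mathbb E\phi\le\lambda+\lambda\eta\beta(J-D/2). \tag{10}$$

*The value on a tree.* Take any scenario tree, with probability $\widehat P$ and expectation $\widehat{\mathbb E}$. Let $a_j$ and $h_j$ be the conditional mean and entropy of $\varepsilon_j$ given the node at stage $\tau_j-1$. Put $H=\widehat{\mathbb E}\sum_jh_j$.

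At that node choose $y$ with $\|y\|=\eta$ and $a_j\langle d_j,y\rangle=\eta|a_j|\,\|d_j\|_*$. The moves have norm at most $2\eta$, and $|y|\le\beta_1\eta\le k\beta_k\eta\le1$, so this policy is feasible. By (9) and $\|d_j\|_*\le\beta$,
$$\widehat v\ge\lambda+\lambda\eta\,\widehat{\mathbb E}\sum_j(\beta-h_j\|d_j\|_*)\ge\lambda+\lambda\eta\beta(J-H).$$
Together with (10), this gives $\Delta Q\ge\lambda\eta\beta(4k-H)$. If $H\le2k$, the right-hand side is at least $KL\beta_k/576$. It remains to bound $H$.

*Arbitrary trees.* By the chain rule, the entropy of the leaf is the probability-weighted sum, over the nodes, of the entropy of the choice of a child. This sum is at least $H$. A tree with at most $2^k$ scenarios therefore has $H\le k$.

*Symmetric trees.* A symmetric tree with at most $2^{2^k}$ scenarios branches at no more than $2^k$ stages. Let $R$ be the set of words $w$ such that the nodes of stage $t(w)-1$ have several children. Then $|R|\le2^k$, and $h_j=0$ unless $(\varepsilon_1,\dots,\varepsilon_{j-1})\in R$. Identify a word with the event that the signs begin with it. Since conditioning reduces entropy,
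$$H\le\sum_{w\in R}\widehat P(w)\,h(\varepsilon_{|w|+1}\mid w).$$

Let $Y$ be the longest prefix of $(\varepsilon_1,\dots,\varepsilon_J)$ of the form $(w,\pm1)$ with $w\in R$, or the empty word if there is none. It takes at most $2|R|+1$ values. Given the event $w$, with $w\in R$, the variable $Y$ determines $\varepsilon_{|w|+1}$. The chain rule for mutual information thus gives
$$H\le\sum_{w}\widehat P(w)\,I(Y;\varepsilon_{|w|+1}\mid w)=h(Y)\le\log_2(2^{k+1}+1)\le2k.\qquad\square$$

Irregular branching is of no help if the tree ignores the problem.

**Proposition 5.3.** *Let $\boldsymbol\xi$ consist of $T$ independent fair signs. For every possibly random scenario tree for $\boldsymbol\xi$ with at most $N$ scenarios, chosen independently of the revenue and the constraints, there is a problem in $\mathcal C$ such that*
$$\mathbb E\,\Delta Q\ge\frac L2\min\{1,K\beta_1\}\Big(1-\frac{\log_2N}T\Big).$$

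*Proof.* Let $\theta=\min\{1,K\beta_1\}$, and choose $g\in\mathcal G$ with $\|g\|_*=\beta_1$. For $j\le T$, use the revenues of the preceding proof with $\lambda=L/2$, $\phi=0$ and $m_t=\xi_jg\,\mathbf 1_{\{t\ge j\}}$. Allow a single move, at stage $j-1$, of norm at most $K$. This problem belongs to $\mathcal C$ and has value $\lambda$.

A bet of norm $\theta/\beta_1$ is feasible by (1). By (9), it shows that $\Delta Q\ge\lambda\theta(1-\widehat{\mathbb E}h_j)$, where $h_j$ is the entropy of $\xi_j$ given the preceding node. Since $\sum_j\widehat{\mathbb E}h_j\le\log_2N$, averaging over $j$ and over the random tree proves the result. □

### Explicit scenario counts

Let $N(\epsilon)$ be the smallest $N$ with $e(N)\le\epsilon L$, and define $N^{\rm sym}(\epsilon)$ in the same way.

**Corollary 5.4.** *Let both norms be the $\ell_p$ norm on $\mathbb R^s$, with $p\in\{1,2,\infty\}$. Put $\kappa_2=1$, $\kappa_\infty=\log_2(2s)$ and $\kappa_1=s$. There is an absolute $c>0$ such that, for $0<\epsilon\le c\min\{1,K\}$,*
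$$\log N(\epsilon)\ \asymp\ \log\log N^{\rm sym}(\epsilon)\ \asymp\ \kappa_p\,K^2/\epsilon^2.$$

*Proof.* We show that $\beta_k\asymp\min\{1,\sqrt{\kappa_p/k}\}$.

For the upper bounds, $\beta_k\le\beta_1=1$. Orthogonality of increments gives $\beta_k\le\sqrt{1/k}$ for $p=2$ and $\beta_k\le\sqrt{s/k}$ for $p=1$. For $p=\infty$, the set $\mathcal G$ is the $\ell_1$ ball. Write $f_k$ as a mixture of its $2s$ vertices and take conditional expectations. This represents $f$ as the image of a martingale of probability vectors under an $\ell_1$ contraction. By [14, Theorem 1], a $k$-step martingale of probabilities on $2s$ points has expected $\ell_1$ variation at most $\sqrt{2k\ln(2s)}$.

For the lower bounds, consider the walk from $0$ with steps $\pm1/m$, where $m=\lceil\sqrt{2k}\rceil\le2\sqrt k$, absorbed at $\pm1$. It is absorbed within $k$ steps with probability at most $k/m^2\le1/2$. Its expected variation is therefore at least $\sqrt k/4$. This settles the cases $p=2$ and $s=1$.

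Running $i\le k$ such walks in succession, each designed for $\lfloor k/i\rfloor$ steps, gives variation at least $\sqrt{ik}/6$. For $p=1$, run them in $i=\min\{k,s\}$ coordinates of the cube. For $p=\infty$, follow [14] and run them in the means of a product measure on $\{-1,1\}^i$, with $i=\min\{k,\lfloor\log_2s\rfloor\}$. Changing one mean by $a$ changes this measure by $|a|$ in $\ell_1$.

Finally, apply Theorem 4.4 with $k$ a large constant multiple of $\kappa_pK^2/\epsilon^2$, and Theorem 5.2 with $k$ a small constant multiple of it. For $c$ small enough, the latter choice satisfies $k\ge\max\{2,\kappa_p\}$ and $K\beta_k\le1$. □

At fixed $K$ and $\epsilon$, the required number of scenarios is thus independent of $s$ for the Euclidean ball, polynomial in $s$ for the box, and exponential in $s$ for the $\ell_1$ ball. In each case it is bounded uniformly in the horizon and in the dimension of the random parameters.

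## 6 Conclusion

For concave problems with a waiting option, bounded Lipschitz recourse functions and bounded state movement, the accuracy of the best scenario tree is determined by how much a martingale can vary within the set of admissible slopes. For these classes, this confirms both parts of the diagnosis in [12]. A tree that ignores the problem must grow exponentially with the horizon. A tailored tree need not grow at all, but forcing it to branch regularly costs a further exponential in its size.

The results concern how small a tree can be, and do not bound the cost of finding it. Our construction reduces a large tree built from the true recourse functions, and its constants have not been optimized. The lower bounds apply to trees whose scenarios lie in the support of the process. Whether trees of the optimal size can be generated from a simulator, with work polynomial in the number of stages, is left open.
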